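# A Short Proof of the Hou–Xu Theorem on Mean-Variance Portfolio Selection with an Intractable Claim

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou and Xu found the payoff of given mean and price that minimizes the worst-case variance of terminal wealth when that wealth includes a square integrable claim of which only the distribution is known. Their market is complete, its pricing kernel is square integrable and nonconstant, and wealth may be negative. This paper gives a short proof of their theorem in the same generality. We work with the distribution function of the payoff instead of its quantile. The problem then separates into one scalar maximization for each level of the payoff, and the monotonicity constraint needs no treatment. The existence and uniqueness of the remaining multiplier (when the target differs from the riskless one) follow from the convexity of a single function.

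**Key words.** mean-variance problem, intractable claim, dependence uncertainty, distribution formulation, concave envelope

**AMS subject classifications.** 91G10, 60E15

## 1. Introduction

The mean-variance criterion of Markowitz [15] has a well-developed continuous-time theory; see, for example, Zhou and Li [20] and Bielecki et al. [4]. Hou and Xu [12] added to the terminal wealth an *intractable claim*, whose distribution is known but whose dependence on the market is not, and measured risk by the largest variance compatible with that distribution. Their main result [12, Theorem 5.3] expresses the optimal payoff through the slope of a concave envelope. Expected utility versions of the model were later treated by variational methods in Li, Xu, and Zhou [14] and Chen and Xu [6].

The only proof of this result known to us is the original one. It rests on the quantile formulation (see He and Zhou [11]) and has three stages.

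1. Two Lagrangian multipliers are introduced. The sign of the second is found by studying a value function and solving an auxiliary quantile problem [12, section 3 and Appendix A].
2. A quadratic problem over increasing functions is solved by the relaxation method of Xu [18]; see [12, Theorem 4.1].
3. The multipliers are fitted to the constraints through three lemmas on the continuity, monotonicity, and limits of the envelope, followed by a case analysis [12, section 5].

One can shorten the second stage by quoting the formula for the isotonic projection; see Barlow et al. [2] and, for financial applications, Pesenti and Jaimungal [16] and Bernard, Pesenti, and Vanduffel [3]. That formula, however, is the very statement which the stage has to prove.

Our proof solves no optimization problem over quantiles and uses no duality or projection theorem. It rests on two observations. First, the Lagrangian of a centered payoff with distribution function $F$ is at least
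$$\int_{\mathbb R}\big(c^+-cF(c)-\varphi_k(F(c))\big)\,\mathrm dc,$$
where $\varphi_k$ is explicit and $k$ is a multiplier. So it is enough to maximize $\varphi_k(t)+ct$ over $t\in[0,1]$ for each $c$ separately, and the distribution function of the centered Hou–Xu payoff does exactly this. The first two stages are thereby replaced by a pointwise inequality. Second, the budget constraint takes the form $p(k)=\gamma$ with $p$ *convex*, because an envelope is a supremum of chords and each chord is affine in $k$. This replaces the third stage. It also gives uniqueness of the multiplier, and it avoids the condition, used in the proof of [12, Proposition 5.1], that the pricing kernel has essential infimum zero.

The tools have earlier sources. Optimizing one level at a time is known in finite-dimensional total variation and submodular minimization (Chambolle and Darbon [5], Bach [1, section 6]). Closest to our use of it is the treatment of isotonic regression for finite samples by Jordan, Mühlemann, and Ziegel [13]. Distribution functions serve as decision variables in Xu and Zhou [19] and Gao et al. [9]. Our Lemma 3.1 is the Hardy–Littlewood inequality in Hoeffding's integrated form. Our Lemma 4.1 combines Groeneboom's switch relation (see [10]) with a familiar norm bound for isotonic regression. Both are proved here in full. Our contribution is the resulting route to the theorem, including the convexity argument for the multiplier.

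Section 2 recalls the model, and section 3 derives the lower bound. Section 4 carries out the pointwise maximization. Section 5 finds the multiplier and then states and proves the theorem. Section 6 contains closing comments, and the appendix records two routine verifications.

**Notation.** "Increasing" means nondecreasing, "uniform" means uniformly distributed on $(0,1)$, and $c^+=\max\{c,0\}$. Random variables that agree almost surely are identified. The distribution function and quantile of $Z$ are $F_Z$ and $Q_Z$. The concave envelope of a continuous function $\varphi$ on $[0,1]$ is
$$\delta(t)=\sup_{0\le a\le t\le b\le1}\frac{(b-t)\varphi(a)+(t-a)\varphi(b)}{b-a},\tag{1}$$
where the quotient means $\varphi(t)$ if $a=b$. We write $\delta'$ for its right derivative. Two standard facts will be used.

**(F1)** On an atomless probability space, every random variable $Z$ equals $Q_Z(S)$ for some uniform $S$. A uniform $S$ has this property if and only if it is comonotonic with $Z$. See [8, Appendix A.3] and [17].

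**(F2)** The supremum in (1) is attained. The function $\delta$ is concave and absolutely continuous on $[0,1]$, dominates $\varphi$, and equals $\varphi$ at $0$ and $1$. See the appendix.

## 2. Problem formulation

### 2.1. Market model

As in [12], the space $(\Omega,\mathcal F,\mathbf P)$ carries a Brownian motion $W$, which generates the market information $\mathcal F_T\subset\mathcal F$. Both $\sigma$-fields are therefore atomless. The interest rate $r$ and the price of risk $\kappa$ are bounded and progressively measurable, the market is complete, and wealth may become negative. The pricing kernel
$$\rho=\exp\Big(-\int_0^T\big(r+\tfrac12\|\kappa\|^2\big)\,\mathrm ds-\int_0^T\kappa^{\top}\mathrm dW\Big)$$
is positive and belongs to $L^2_{\mathcal F_T}$. The payoffs attainable from initial wealth $x$ form the set
$$\mathcal A=\{X\in L^2_{\mathcal F_T}:\mathbf E[\rho X]=x\};\tag{2}$$
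this standard description is recalled in the appendix.

Following [12], we take $\rho$ to be nonconstant. It may have atoms.

### 2.2. Investment problem

Let $\theta$ be a square integrable claim with quantile $\mathscr Q$. The worst-case variance of a payoff $X$ is
$$R(X):=\sup_{Y\sim\theta}\mathbf{Var}(X+Y),$$
where $Y$ ranges over the $\mathcal F$-measurable random variables distributed as $\theta$. Given a target $\varpi\in\mathbb R$ for $\mathbf E[X+\theta]$, put $d:=\varpi-\mathbf E[\theta]$. Problem (7) of [12] is
$$\inf_{X\in L^2_{\mathcal F_T}}R(X)\quad\text{subject to}\quad \mathbf E[X]=d,\quad \mathbf E[\rho X]=x.\tag{3}$$

*Remark 2.1.* Nothing is lost by excluding a constant $\rho$. For such a kernel, (3) is infeasible unless $d=x/\mathbf E[\rho]$, and our proof of that case does not use nonconstancy.

## 3. Static problem and its distribution formulation

We first center the data, so that high and low targets can be treated together. Fix any $\mathcal F_T$-measurable uniform $U$ comonotonic with $\rho$, so that $\rho=Q_\rho(U)$. Set
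$$
\begin{aligned}
&\varepsilon=1, && V=U, && g(t)=Q_\rho(t)-\mathbf E[\rho] &&\text{if } d\le x/\mathbf E[\rho],\\
&\varepsilon=-1, && V=1-U, && g(t)=\mathbf E[\rho]-Q_\rho(1-t) &&\text{if } d> x/\mathbf E[\rho],
\end{aligned}
$$
and in both cases
$$h:=\mathscr Q-\mathbf E[\theta],\qquad \xi:=g(V)=\varepsilon(\rho-\mathbf E[\rho]),\qquad \gamma:=\varepsilon(x-d\,\mathbf E[\rho])\ge0.$$
Write $X=d+Z$. Then $R(X)=R(Z)$, and the constraints in (3) become
$$\mathbf E[Z]=0,\qquad \mathbf E[\xi Z]=\gamma.\tag{4}$$

Let $\mathcal M$ be the set of increasing functions in $L^2(0,1)$ with integral zero. It contains $g$ and $h$. For $u\in\mathcal M$, put $\hat u(t):=\int_t^1u(s)\,\mathrm ds$. This function is concave and vanishes at $0$ and $1$, so it is nonnegative.

**Lemma 3.1.** *If $Z\in L^2_{\mathcal F}$, $u\in\mathcal M$, and $S$ is uniform, then*
$$\mathbf E[Zu(S)]\le\int_{\mathbb R}\hat u(F_Z(c))\,\mathrm dc<\infty.$$
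*The first inequality is an equality if $Z$ is an increasing function of $S$.*

*Proof.* We have $Z=\int_{\mathbb R}(\mathbb 1_{\{Z>c\}}-\mathbb 1_{\{0>c\}})\,\mathrm dc$. Since $Zu(S)$ is integrable and $\mathbf E[u(S)]=0$, Fubini's theorem gives
$$\mathbf E[Zu(S)]=\int_{\mathbb R}\mathbf E\big[u(S)\mathbb 1_{\{Z>c\}}\big]\,\mathrm dc.$$
Let $t=F_Z(c)$. The events $\{Z>c\}$ and $\{S>t\}$ have the same probability, so for $0<t<1$,
$$\hat u(t)-\mathbf E\big[u(S)\mathbb 1_{\{Z>c\}}\big]=\mathbf E\big[(u(S)-u(t))(\mathbb 1_{\{S>t\}}-\mathbb 1_{\{Z>c\}})\big]\ge0.$$
For $t\in\{0,1\}$ the left side is zero. If $Z$ is an increasing function of $S$, the two events coincide almost surely, which gives equality. Such an $S$ exists by (F1), so the integral is finite. ∎

For $k\in\mathbb R$, define
$$\varphi_k:=k\hat g-\hat h.$$

**Corollary 3.2.** *If $k\ge0$ and $Z\in L^2_{\mathcal F_T}$ has mean zero, then*
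$$\tfrac12\big(R(Z)-\mathbf{Var}(\theta)\big)-k\,\mathbf E[\xi Z]\ \ge\ \int_{\mathbb R}\big(c^+-cF_Z(c)-\varphi_k(F_Z(c))\big)\,\mathrm dc,\tag{5}$$
*with equality if $Z$ is an increasing function of $V$.*

*Proof.* By (F1), the variables $Y\sim\theta$ are exactly those of the form $\mathbf E[\theta]+h(S)$ with $S$ uniform. The left side of (5) is therefore
$$\tfrac12\mathbf E[Z^2]+\sup_S\mathbf E[Zh(S)]-k\,\mathbf E[Zg(V)].$$
The first term equals $\int(c^+-cF_Z(c))\,\mathrm dc$, by the tail formula for a second moment. The second equals $\int\hat h(F_Z(c))\,\mathrm dc$, by Lemma 3.1 and (F1). Finally, Lemma 3.1 gives $\mathbf E[Zg(V)]\le\int\hat g(F_Z(c))\,\mathrm dc$, with equality in the stated case. ∎

## 4. Pointwise maximization

The integrand in (5) is smallest when $F_Z(c)$ maximizes $\varphi_k(t)+ct$. One payoff achieves this for all $c$ at once. Let $\delta_k$ be the concave envelope of $\varphi_k$, and set
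$$Z_k:=-\delta_k'(V).$$
This is an increasing function of $V$.

**Lemma 4.1.** *For all $k,c\in\mathbb R$, the number $F_{Z_k}(c)$ maximizes $\varphi_k(t)+ct$ over $t\in[0,1]$. Moreover, $\mathbf E[Z_k]=0$ and $Z_k\in L^2_{\mathcal F_T}$.*

*Proof.* The number $\tau:=F_{Z_k}(c)$ is the length of the initial interval on which $\delta_k'+c\ge0$. Hence it is the largest maximizer of the concave function $\delta_k(t)+ct$. Call the maximum $M$.

Choose $a\le\tau\le b$ attaining the supremum that defines $\delta_k(\tau)$. If $a<\tau<b$, then $M$ is an average, with positive weights, of $\varphi_k(a)+ca\le M$ and $\varphi_k(b)+cb<M$, which is impossible. So $\tau\in\{a,b\}$, and $\varphi_k(\tau)=\delta_k(\tau)$. Since $\varphi_k\le\delta_k$, the first assertion follows.

Next, $\mathbf E[Z_k]=\delta_k(0)-\delta_k(1)=0$. With $\zeta:=kg-h$, the equality $\delta_k(\tau)=\varphi_k(\tau)$ gives
$$\mathbf E[(Z_k-c)^+]=\delta_k(\tau)-c(1-\tau)=\int_\tau^1(\zeta-c)\,\mathrm dt\le\int_0^1(\zeta-c)^+\,\mathrm dt.$$
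Both $Z_k$ and $\zeta$ have mean zero, so adding $c$ yields $\mathbf E[(c-Z_k)^+]\le\int_0^1(c-\zeta)^+\,\mathrm dt$. Integrate the first inequality over $c>0$ and the second over $c<0$, and add. The result is $\mathbf E[Z_k^2]\le\int_0^1\zeta^2\,\mathrm dt<\infty$. ∎

## 5. Lagrangian multiplier and optimal solution

Every $Z_k$ meets the first constraint in (4). The second reads $p(k)=\gamma$, where
$$p(k):=\mathbf E[\xi Z_k].$$

**Lemma 5.1.** *For $k\le0$ we have $Z_k=0$. The function $p$ is convex on $\mathbb R$ and takes each positive value exactly once.*

*Proof.* If $k\le0$, then $\varphi_k$ is nonpositive and vanishes at both endpoints. Thus $\delta_k=0$, $Z_k=0$, and $p(k)=0$.

For any $k$, Lemma 4.1 shows that $-\delta_k'\in\mathcal M$. The equality case of Lemma 3.1, with $Z=\xi$, $u=-\delta_k'$, and $S=V$, gives
$$p(k)=\int_{\mathbb R}\delta_k(F_\xi(c))\,\mathrm dc.$$
By (1), each $\delta_k(t)$ is a supremum of affine functions of $k$. So $p$ is convex and, being finite on $\mathbb R$, continuous. From $\delta_k\ge\varphi_k$ and Lemma 3.1 again,
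$$p(k)\ge k\,\mathbf E[\xi g(V)]-\mathbf E[\xi h(V)]=k\,\mathbf{Var}(\rho)-\mathbf E[\xi h(V)]\to\infty\quad\text{as }k\to\infty.$$
Hence every positive value is taken. It is taken only once, because $0<k<l$ and $p(l)>0$ imply $p(k)\le(k/l)\,p(l)<p(l)$. ∎

We arrive at the main result. The function $\varphi$ below is that of [12, Theorem 5.3], with the factors $1-t$ multiplied out.

**Theorem 5.2 (Hou and Xu).** *Let $\rho\in L^2_{\mathcal F_T}$ be positive and nonconstant, let $\theta$ be square integrable, and let $x,d\in\mathbb R$. Then problem (3) has the unique optimal solution*
$$\overline X=\begin{cases}-\delta'(U)&\text{if } d<x/\mathbf E[\rho],\\ x/\mathbf E[\rho]&\text{if } d=x/\mathbf E[\rho],\\ -\delta'(1-U)&\text{if } d>x/\mathbf E[\rho].\end{cases}$$
*Here $U$ is any $\mathcal F_T$-measurable uniform random variable comonotonic with $\rho$, and $\delta$ is the concave envelope (1) of*
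$$\varphi(t)=(1-t)d-\int_t^1\big(\mathscr Q(s)-\mathbf E[\theta]\big)\,\mathrm ds+\frac\mu2\times\begin{cases}\displaystyle\int_t^1\big(Q_\rho(s)-\mathbf E[\rho]\big)\,\mathrm ds&\text{if } d\le x/\mathbf E[\rho],\\[3mm] \displaystyle\int_0^{1-t}\big(Q_\rho(s)-\mathbf E[\rho]\big)\,\mathrm ds&\text{if } d>x/\mathbf E[\rho].\end{cases}$$
*If $d\ne x/\mathbf E[\rho]$, the constant $\mu$ is determined by $\mathbf E[\rho\overline X]=x$: this equation has exactly one real solution, and that solution has the sign of $x-d\,\mathbf E[\rho]$. If $d=x/\mathbf E[\rho]$, one may take $\mu=0$.*

*Proof.* Put $k=\varepsilon\mu/2$. Then $\varphi(t)=(1-t)d+\varphi_k(t)$. Adding an affine function commutes with (1), so $-\delta'(V)=d+Z_k$, and the budget equation for this payoff is $p(k)=\gamma$. If $\gamma>0$, Lemma 5.1 gives exactly one solution $k$, and it is positive. If $\gamma=0$, take $k=0$, so that $d+Z_k=d=x/\mathbf E[\rho]$. In all cases $k\ge0$, and $\overline X=d+Z_k$ is feasible by Lemma 4.1.

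For any feasible $X=d+Z$, (4) and (5) give
$$\tfrac12\big(R(X)-\mathbf{Var}(\theta)\big)\ \ge\ k\gamma+\int_{\mathbb R}\Big(c^+-\max_{0\le t\le1}\big(\varphi_k(t)+ct\big)\Big)\,\mathrm dc.$$
The right side does not depend on $X$. Equality holds for $\overline X$, by Corollary 3.2 and Lemma 4.1. So $\overline X$ is optimal.

If $X$ is also optimal, the parallelogram law, applied for each $Y\sim\theta$, yields
$$R\big(\tfrac12(X+\overline X)\big)\le R(\overline X)-\tfrac14\mathbf E[(X-\overline X)^2].$$
The midpoint is feasible, so $X=\overline X$. ∎

The convexity of $p$ also sharpens [12, Corollary 5.2].

**Corollary 5.3.** *In Theorem 5.2, fix $d$ and take $\mu=0$ at $x=d\,\mathbf E[\rho]$. Then $\mu$ is strictly increasing in $x$. It is concave for $x>d\,\mathbf E[\rho]$ and convex for $x<d\,\mathbf E[\rho]$.*

*Proof.* On each of the two half-lines, $p$ does not depend on $x$, and $\mu=2\varepsilon\,p^{-1}(|x-d\,\mathbf E[\rho]|)$. By Lemma 5.1, $p^{-1}$ is positive, strictly increasing, and concave on $(0,\infty)$. ∎

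## 6. Concluding remarks

The proof explains where the envelope in the Hou–Xu formula comes from. The optimal distribution function is a pointwise maximizer of $\varphi_k(t)+ct$, and the slope of the envelope appears when that maximizer is inverted to give a quantile. No smoothness or strict monotonicity of $Q_\rho$ or $\mathscr Q$ is needed. When $\rho$ has atoms there are many choices of $U$, and uniqueness shows that they all give the same payoff.

We have treated only the model of [12, Theorem 5.3], in which the full distribution of the claim is known and wealth is unrestricted. Constraints on wealth and partial information about the claim are not considered here.

## Appendix A. Routine verifications

*The envelope (F2).* Formula (1) is the usual chord formula for the least concave majorant, and it can be written as
$$\delta(t)=\sup\big\{\lambda\varphi(a)+(1-\lambda)\varphi(b):\ (\lambda,a,b)\in[0,1]^3,\ a\le b,\ \lambda a+(1-\lambda)b=t\big\}.$$
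It follows that $\delta\ge\varphi$, with equality at $0$ and $1$. By compactness, the supremum is attained and $\delta$ is upper semicontinuous. A finite concave function on $[0,1]$ is also lower semicontinuous, so $\delta$ is continuous. A continuous concave function on $[0,1]$ is absolutely continuous.

*The attainable payoffs (2).* Let $\sigma$ be the volatility matrix. As in [4], from which [12] takes (2), both $\sigma$ and its inverse are understood to be bounded. A portfolio $\pi$ is then square integrable if and only if $z=\sigma^\top\pi$ is. The wealth equation reads
$$\mathrm dX=(rX+z^\top\kappa)\,\mathrm dt+z^\top\mathrm dW.$$
For bounded $r$ and $\kappa$ and any terminal value in $L^2_{\mathcal F_T}$, this linear backward equation has a unique square integrable solution $(X,z)$, and $X(0)=\mathbf E[\rho X(T)]$; see [7, section 2]. Conversely, every square integrable $z$ produces a square integrable terminal value. This is (2).
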